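# A One-pass Stochastic Quasi-Newton Method with Nearly Gauss–Markov Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares returns the best linear unbiased estimate after every observation, at a cost of order $n^2$ per row for $n$ unknowns. Solving a subsampled problem is cheaper but inflates the variance. We show that on long streams this trade-off can be avoided by sampling only the curvature. Our method reads each row once, and the rows may be any fixed sequence. For uncorrelated, zero-mean noise of equal variance, with high probability over the sampling, every iterate has the mean of the least-squares estimator and at most $1+\delta$ times its covariance matrix. Suppose the number of rows, $1/\delta$ and the condition number over all prefixes of the stream are polynomial in $n$. Then, on an event of high probability, the expected cost in exact arithmetic is $O(\mathrm{nnz}(A)+\delta^{-1}n^3\log^3 n)$, with $O(n^2)$ storage. The variance guarantee extends to the Kalman filter, with no stability or observability assumption.

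**Keywords:** stochastic quasi-Newton, recursive least squares, Gauss–Markov theorem, online row sampling, Kalman filter.

## 1 Introduction

Consider the linear model
$$b=Ax_{\rm true}+\epsilon ,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is fixed and the noise has mean zero and covariance $\sigma^2I_m$. The rows $a_k^\top$ and data $b_k$ arrive one at a time and cannot be revisited. Write $A_k$ and $b^{(k)}$ for the first $k$ of them, and let $H_k=A_k^\top A_k$. By the Gauss–Markov theorem, the benchmark at time $k$ is the least-squares (LS) estimator
$$\widehat x_k=A_k^\dagger b^{(k)},\qquad \operatorname{Var}(\widehat x_k)=\sigma^2H_k^\dagger .$$
Recursive least squares computes it with $O(n^2)$ operations per row. A stochastic gradient step costs only $O(\mathrm{nnz}(a_k))$, where nnz counts nonzero entries.

Chung, Chung, Slagel and Tenorio [5] proposed two methods for problems that exceed memory or arrive in real time. Both work with random sketches $(W^\top A,W^\top b)$. Their stochastic Newton method has cheap steps, but they showed that its limit can have much larger variance than the LS estimator. Their stochastic quasi-Newton method has the correct limit, but it updates an $n\times n$ matrix at every step. This comparison raises a question: can the Gauss–Markov variance be obtained in real time at the cost of the cheap method?

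We prove that it can, up to a factor $1+\delta$ and an additive cost. Our method keeps the rank-one curvature updates of [5], chooses the sampled rows adaptively, and leaves the gradient unsketched. With high probability, for every $k$, the iterate has the same mean as $\widehat x_k$ and satisfies
$$\operatorname{Var}(x_k)\preceq(1+\delta)\operatorname{Var}(\widehat x_k).$$
This holds for any fixed sequence of rows, whatever their order, rank or conditioning (Theorem 3.1). Conditioning enters only the cost, and only through logarithms. In the polynomial regime of the abstract, the expected cost on the success event is $O(\mathrm{nnz}(A)+\delta^{-1}n^3\log^3n)$ (Theorem 3.2). The sampling rule does not depend on the dimension, which allows an extension to linear state-space models (Theorem 4.1).

Earlier fast methods give up one of these requirements. Pilanci and Wainwright [16] showed that sketch-and-solve is statistically suboptimal. Their iterative Hessian sketch, like later offline methods [4], restores accuracy through repeated access to the data. Averaged and variance-reduced gradient methods [17, 9, 13] and inexpensive stochastic Newton methods [10] work in one pass, but their efficiency guarantees are for i.i.d. samples. The limited-memory method of [6] is also analyzed under i.i.d. sampling.

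For arbitrary streams, the closest work is online row sampling by Cohen, Musco and Pachocki [8] and its fast implementation by Jiang, Peng and Weinstein [14]. These methods solve the sampled problem. For each fixed $b$ they give, with high probability, $\|A(x-\widehat x)\|^2\le\delta\|b-A\widehat x\|^2$. Under (1), that bound is of order $\delta\sigma^2m$, whereas the statistical error of $\widehat x$ is only $\sigma^2n$. We obtain the same inequality *for all $b$ simultaneously* with one linear map, which lowers the mean squared error to $\delta\sigma^2n$. We know of no earlier real-time method with this guarantee for arbitrary rows and a cost close to $\mathrm{nnz}(A)$.

Several ingredients are borrowed. The sampling probabilities follow [8]. Sampled curvature is combined with exact gradients in [16] and, for regret minimization, in [3]. Infrequent recomputation of an estimate appears in [1]. Goranci et al. [11] proved that online row sampling tolerates adaptively generated rows. Lemma 6.1 is a result of that kind, which we prove in the form we need. Our energy estimate is modeled on the $H^\infty$ bounds for exact recursive least squares [12]. The new step is to show that the sample also preserves the geometry of the method's *own predictions*, viewed as linear functions of the data.

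Section 2 describes the method, and Section 3 states and discusses its guarantees. Section 4 treats time-varying parameters. Conclusions are in Section 5 and proofs are in Section 6.

## 2 Stochastic quasi-Newton with sampled curvature

Zero rows carry no information and are ignored throughout. The method keeps an iterate $x_k$, a sampled Hessian $S_k$ with pseudoinverse $B_k=S_k^\dagger$, and a vector $g$ of accumulated negative gradients.

**Algorithm 1.** Set $x_0=0$, $S_0=0$ and $g=0$. For $k=1,2,\dots$:

1. Set $g\leftarrow g+a_k(b_k-a_k^\top x_{k-1})$.
2. Draw $\zeta_k\in\{0,1\}$, equal to $1$ with probability $p_k$.
3. If $\zeta_k=1$, *accept* the row:
$$S_k=S_{k-1}+p_k^{-1}a_ka_k^\top,\qquad x_k=x_{k-1}+B_kg,\qquad g\leftarrow0 .$$
Otherwise keep $S_k=S_{k-1}$ and $x_k=x_{k-1}$.

If every $p_k$ equals one, this is recursive least squares. In general, a rejected row still contributes to the next step through $g$.

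**Choice of $\{p_k\}$.** Fix an accuracy $0<\delta\le1$ and a failure probability $0<\eta\le1/4$. Let $h_k=a_k^\top B_{k-1}a_k$ if $a_k\in\operatorname{range}(S_{k-1})$, and let $h_k=\infty$ otherwise. Call row $k$ *light* if $p_k<1$ and *heavy* if $p_k=1$. Let $j_k$ be the number of light rows accepted before row $k$, and set
$$p_k=\min\{1,K_kh_k\},\qquad K_k=\frac{2^{13}d(j_k)}{\delta},\qquad d(j)=\Big\lceil\log_2\frac{j+2}{\eta}\Big\rceil .\tag{2}$$
The constant has not been optimized. These probabilities do not involve $b$. Every row that increases the rank is accepted, so $S_k$ and $H_k$ have the same range. We write $P_k$ for the orthogonal projector onto it.

**Updating $\{B_k\}$.** For an accepted row, define
$$z=\frac{B_{k-1}a_k}{p_k+h_k}\quad\text{if }h_k<\infty,\qquad z=\frac{(I-P_{k-1})a_k}{\|(I-P_{k-1})a_k\|^2}\quad\text{if }h_k=\infty .$$
In both cases
$$B_k=(I-za_k^\top)B_{k-1}(I-a_kz^\top)+p_kzz^\top ,\tag{3}$$
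as multiplication by $S_k$ confirms. Updating $B_k$, $P_k$ and $x_k$ therefore costs $O(n^2)$.

**Screening the rows.** Computing $h_k$ for every row would also cost $O(n^2)$. We avoid this with random probes, as in [18, 14], beginning with a coarse estimate as in [7]. Assume $n\ge2$ and that $m$ is known. Put
$$\beta=\frac{\eta}{2m},\qquad q_1=\lceil2\log_n(1/\beta)\rceil,\qquad q=\lceil2\log_2(1/\beta)\rceil .$$
Maintain $v_0=(I-P_k)\omega_0$ for one standard Gaussian vector $\omega_0$. Also maintain $v_1,\dots,v_q$, initially zero. At each acceptance, draw fresh standard Gaussian scalars $\omega_l$ and set
$$v_l\leftarrow(I-za_k^\top)v_l+\sqrt{p_k}\,\omega_lz,\qquad 1\le l\le q.\tag{4}$$
This is the perturbed-observation update of [2].

Realize the coin as $\zeta_k=\mathbb I_{u_k\le p_k}$, with $u_k$ uniform on $[0,1]$. First for $s=q_1$, and then for $s=q$, reject the row immediately if
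$$a_k^\top v_0=0\qquad\text{and}\qquad\frac{K_k}{s}\sum_{l=1}^s(a_k^\top v_l)^2<\frac{u_k\beta^{2/s}}{e}.\tag{5}$$
Only if the row survives both tests do we compute $p_k$ and compare it with $u_k$. We call this the *screened implementation*.

## 3 Theoretical results

Matrix norms are spectral norms, $\preceq$ is the semidefinite order, and $C$ is an absolute constant. The cost is governed by the sum of online leverage scores
$$\Lambda_k=1+\sum_{i\le k:\ a_i\in\operatorname{range}(H_{i-1})}a_i^\top H_i^\dagger a_i .$$
Let $\sigma_*$ be the smallest nonzero singular value among $A_1,\dots,A_k$. We call $\kappa_k=\|A_k\|/\sigma_*$ the prefix condition number. As in [8],
$$a_i^\top H_i^\dagger a_i\le2a_i^\top(H_i+\sigma_*^2I)^{-1}a_i\le2\log\frac{\det(H_i+\sigma_*^2I)}{\det(H_{i-1}+\sigma_*^2I)},$$
and hence
$$\Lambda_k\le1+2n\log(1+\kappa_k^2).\tag{6}$$

The main result is proved in Section 6.2.

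**Theorem 3.1 (Accuracy).** *Let $a_1,a_2,\dots$ be any fixed finite or infinite sequence of rows. Run Algorithm 1 with the probabilities (2).*

*(i) For every outcome of the coins, $x_k=L_kb^{(k)}$, where $L_k$ does not depend on $b$ and $L_kA_k=P_k$.*

*Moreover, there is an event determined by the coins, of probability at least $1-\eta$, on which the following hold for all $k$.*

*(ii) We have $\|A_k(L_k-A_k^\dagger)\|^2\le\delta$. For every $b$,*
$$\|A_k(x_k-\widehat x_k)\|^2\le\delta\,\|b^{(k)}-A_k\widehat x_k\|^2 .$$

*(iii) Suppose (1) holds with noise independent of the coins. Conditionally on the coins, $\mathbb E\,x_k=\mathbb E\,\widehat x_k=P_kx_{\rm true}$ and*
$$\operatorname{Var}(x_k)\preceq(1+\delta)\sigma^2H_k^\dagger,\qquad\operatorname{Var}(x_k-\widehat x_k)\preceq\delta\sigma^2H_k^\dagger .$$

*(iv) Apart from the rows that increase the rank, the number of accepted rows among the first $k$ is at most*
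$$U_k=C\delta^{-1}\Lambda_k\log\frac{\Lambda_k}{\delta\eta}.$$

Once $A_k$ has full column rank, $x_k$ is therefore exactly unbiased. Every linear functional of it has at most $1+\delta$ times the smallest variance possible for a linear unbiased estimator.

For the next result, proved in Section 6.3, we charge unit cost for exact scalar operations and for uniform or Gaussian draws. The current iterate is held explicitly in memory at all times.

**Theorem 3.2 (Cost).** *Let $n\ge2$ and let the stream have a known length $m$. Set*
$$\bar U=\operatorname{rank}(A)+U_m,\qquad \nu=1+\frac{\log(m/\eta)}{\log n}.$$
*The screened implementation stores $O(n^2+n\log(m/\eta))$ numbers. There is an event of probability at least $1-2\eta$, not depending on $b$, on which it reproduces Algorithm 1 and the conclusions of Theorem 3.1 hold. Conditionally on this event, its expected number of operations is*
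$$O\big(\nu\,\mathrm{nnz}(A)+\bar U\,n^2\log(m/\eta)\big).$$

If $m$, $\kappa_m$, $1/\delta$ and $1/\eta$ are polynomial in $n$, then (6) reduces this bound to $O(\mathrm{nnz}(A)+\delta^{-1}n^3\log^3n)$. If also $m\ge n^2\log^3n$, we may take $\delta=n^2\log^3n/m$. The cost is then $O(mn)$, the order of one stochastic gradient pass over dense rows, and the variance ratio is at most $1+n^2\log^3n/m$.

Part (ii) also covers multiple right-hand sides, such as those of the extreme learning machines in [5]. For a data matrix $Y$, let $X=L_mY$ and $R=Y-AA^\dagger Y$. Then
$$(Y-AX)^\top(Y-AX)\preceq(1+\delta)R^\top R .$$
Thus $X$ is optimal to within a factor $\sqrt{1+\delta}$ in every unitarily invariant norm.

It is worth seeing why the gradient is left unsketched. The obstruction is the one identified in [16]. Let $W$ have $\ell$ columns, and let $\Pi_W$ and $\Pi_A$ project onto the ranges of $W$ and of a full-rank $A$. Any linear unbiased estimator based on $W^\top b$ has covariance at least $\sigma^2(A^\top\Pi_WA)^{-1}$. A variance ratio of $1+\delta$ therefore forces
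$$\operatorname{tr}(\Pi_W\Pi_A)\ge \frac{n}{1+\delta}.$$
If $W$ selects and rescales rows, and all leverage scores of $A$ equal $n/m$, this trace is at most $\ell n/m$. Hence $\ell\ge m/(1+\delta)$, however the rows are chosen from $A$.

**Example.** Let $n=1$ and $a_k=1$, so that $\widehat x_k$ is the sample mean. A light row is accepted with probability $K_k/S_{k-1}$, and acceptance multiplies $S_{k-1}$ by $1+1/K_k$. Thus $S_k$ is a version of Morris's approximate counter [15].

There are three natural ways to use it. A weighted mean of the accepted data has variance at least $\sigma^2$ divided by the number of accepted rows. The estimate $S_k^{-1}\sum_{i\le k}b_i$ has conditional bias $(k/S_k-1)x_{\rm true}$. Algorithm 1 applies $S_k^{-1}$ only to residuals. It is unbiased, and on the event of Theorem 3.1 its variance is at most $(1+\delta)\sigma^2/k$.

This example also shows that the count in (iv) is nearly optimal among methods that change their estimate only at updates. A linear unbiased estimator formed at time $t$ has variance at least $\sigma^2/t$. It meets the requirement at time $k$ only if $k\le(1+\delta)t$. For large $N$, a stream of length $N$ therefore needs $\Omega(\delta^{-1}\log N)$ updates. Concatenating $n$ such streams on different coordinates gives a lower bound of $\Omega(\delta^{-1}\Lambda_m)$, which matches (iv) up to its logarithmic factor.

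## 4 Time-varying parameters

When data are collected in real time, the unknown may itself change. Consider
$$\theta_k=F_k\theta_{k-1}+w_k,\qquad b_k=a_k^\top\theta_k+\epsilon_k .\tag{7}$$
The variables $\theta_0$, $w_k$ and $\epsilon_k$ have mean zero and are mutually uncorrelated, with known covariances $C_0$, $Q_k$ and $1$. Let $C_k$ be the error covariance of the Kalman filter after observation $k$. No linear filter has a smaller one.

The analogue of Algorithm 1 starts from $x_0=s_0=0$ and $B_0=C_0$. It first forms
$$x_k^-=F_kx_{k-1},\qquad B_k^-=F_kB_{k-1}F_k^\top+Q_k,\qquad s_k^-=F_ks_{k-1}+B_k^-a_k(b_k-a_k^\top x_k^-).\tag{8}$$
It accepts the observation with probability (2), using $h_k=a_k^\top B_k^-a_k$. On rejection, $(x_k,B_k,s_k)=(x_k^-,B_k^-,s_k^-)$. On acceptance, with $z=B_k^-a_k/(p_k+h_k)$,
$$x_k=x_k^-+(I-za_k^\top)s_k^-,\qquad B_k=(I-za_k^\top)B_k^-,\qquad s_k=0.\tag{9}$$

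**Theorem 4.1 (Sampled Kalman filter).** *Let $a_k$, $F_k$, $Q_k\succeq0$ and $C_0\succeq0$ be fixed and otherwise arbitrary. Let the coins be independent of the variables in (7). Define $U_k$ as in Theorem 3.1, with $\Lambda_k=1+\sum_{i\le k}a_i^\top C_ia_i$.*

*(i) With probability at least $1-\eta$, for all $k$, at most $U_k$ of the first $k$ observations are accepted and*
$$\mathbb E\big[(x_k-\theta_k)(x_k-\theta_k)^\top\mid\text{coins}\big]\preceq(1+\delta)C_k .$$

*(ii) Suppose $n\ge2$, the length $m$ is known, and $(F_k,Q_k)=(I,Q)$ at all but $J$ specified steps. Then the filter has an implementation satisfying Theorem 3.2, with (i) as its accuracy guarantee, with $\bar U=U_m$, and with*
$$O\big((J+1)(n^3+n^2\log(m/\eta))\big)$$
*additional operations.*

The proof is in Section 6.4. The case $J=0$ is regression with coefficients that follow a random walk. The case $Q=0$ covers batches of observations separated by forecast steps. The saving is substantial when the average of $a_i^\top C_ia_i$ is small, that is, when a typical observation adds little information.

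## 5 Conclusions

For a fixed stream of rows, sampling the curvature alone gives the Gauss–Markov variance to within a factor $1+\delta$, at all times and with high probability. The number of quadratic-cost steps is governed by the accumulated leverage of the rows. On long streams this reconciles the cheap steps and the statistical efficiency that the two methods of [5] offer separately. The same principle applies to the Kalman filter.

The analysis assumes exact arithmetic, the constant in (2) is conservative, and we report no numerical experiments. The covariance statements also exclude rows that depend on past noise. Rounding errors, feedback systems and nonlinear least squares remain to be studied.

## 6 Appendix

### 6.1 A concentration lemma

**Lemma 6.1.** *Let $\zeta_1,\dots,\zeta_m$ take values in $\{0,1\}$. Put $\mathcal F_k=\sigma(\zeta_1,\dots,\zeta_k)$ and assume $p_k=\mathbb P(\zeta_k=1\mid\mathcal F_{k-1})>0$. Fix $0<\gamma\le1$ and $N_0\succeq0$. Suppose the vector $y_k$, the symmetric matrix $N_k$ and the integer $d_k$ are $\mathcal F_{k-1}$-measurable, with $1\le d_1\le d_2\le\cdots$ and*
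$$N_k\succeq N_{k-1}+y_ky_k^\top,\qquad y_ky_k^\top\preceq\frac{\gamma^2p_k}{16d_k}N_{k-1}.$$
*Let $M_k=\sum_{i\le k}(\zeta_i/p_i-1)y_iy_i^\top$. The probability that $-\gamma N_k\preceq M_k\preceq\gamma N_k$ fails for some $k\le m$ is at most*
$$\mathbb E\sum_{k\le m}\zeta_k\,\mathbb I_{y_k\ne0}\,4^{-d_k}.$$

*Proof.* Adding $\lambda I$ to every $N_k$ preserves the hypotheses. Letting $\lambda\downarrow0$ at the end, we may assume $N_0\succ0$. Define
$$R_k=N_k^{-1/2}M_kN_k^{-1/2},\qquad\Phi_k=\operatorname{tr}\,(R_k/\gamma)^{2d_k},\qquad\Phi_0=0 .$$
We claim that on $\{\Phi_{k-1}\le1\}$,
$$\mathbb E(\Phi_k\mid\mathcal F_{k-1})\le\Phi_{k-1}+p_k\,\mathbb I_{y_k\ne0}\,4^{-d_k}.\tag{10}$$
The lemma follows by stopping when $\Phi_k$ first exceeds one and applying Markov's inequality, because $\Phi_k\le1$ implies $\|R_k\|\le\gamma$.

Fix $k$ and abbreviate $d=d_k$, $p=p_k$ and $y=y_k$. Since $\|R_{k-1}\|\le\gamma$ and the exponents are nondecreasing,
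$$\operatorname{tr}\,(R_{k-1}/\gamma)^{2d}\le\Phi_{k-1}.$$
Also, $\operatorname{tr}\,(N^{-1/2}MN^{-1/2})^{2d}$ is nonincreasing in $N$, since enlarging $N$ acts by congruence with a contraction. These facts prove (10) when $y=0$.

Otherwise put $N=N_{k-1}+yy^\top$ and $\alpha=\gamma^2/(16d)$. Write $N^{-1/2}y=\sqrt h\,u$ with $\|u\|=1$, so that $h\le\alpha p\le1/16$. Define
$$R=N^{-1/2}M_{k-1}N^{-1/2},\qquad\mu=(u^\top R^{2d}u)^{1/(2d)}.$$
Jensen's inequality gives $|u^\top R^iu|\le\mu^i$ for $0\le i\le2d$.

We first measure the gain from enlarging $N_{k-1}$ to $N$. The matrix $R_{k-1}$ has the same eigenvalues as $DRD$, where
$$D=(I-huu^\top)^{-1/2}=I+cuu^\top,\qquad h/2\le c\le1 .$$
By convexity of $X\mapsto\operatorname{tr}X^{2d}$ on symmetric matrices,
$$\begin{aligned}\operatorname{tr}R_{k-1}^{2d}&\ge\operatorname{tr}R^{2d}+2d\big[2c\mu^{2d}+c^2(u^\top Ru)(u^\top R^{2d-1}u)\big]\\&\ge\operatorname{tr}R^{2d}+2d(2c-c^2)\mu^{2d}\ \ge\ \operatorname{tr}R^{2d}+dh\mu^{2d}.\end{aligned}\tag{11}$$

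Next we bound the effect of sampling. Let $\xi=\zeta_k/p-1$. Conditionally on $\mathcal F_{k-1}$, we have $\mathbb E\xi=0$, $\mathbb E\xi^2\le1/p$ and $|\xi|\le1/p$. Hence $\mathbb E|\xi h|^i\le h\alpha^{i-1}$ for $i\ge2$. Since $N_k\succeq N$,
$$\operatorname{tr}R_k^{2d}\le\operatorname{tr}\,(R+\xi huu^\top)^{2d}.$$
Expand the right side. The trace of a word with $i\ge1$ factors $uu^\top$ is a product of terms $u^\top R^lu$ whose exponents sum to $2d-i$. Its modulus is at most $\mu^{2d-i}$. The terms with $i=1$ have mean zero. Using $\binom{2d}{i}\le2d^2\binom{2d-2}{i-2}$ for $i\ge2$, we obtain
$$\mathbb E(\operatorname{tr}R_k^{2d}\mid\mathcal F_{k-1})\le\operatorname{tr}R^{2d}+2d^2h\alpha(\mu+\alpha)^{2d-2}.\tag{12}$$

Let $\bar\mu=\max\{\mu,\gamma/2\}$. Then $\alpha\le\bar\mu/(8d)$, and so
$$2d\alpha(\mu+\alpha)^{2d-2}\le\tfrac{\gamma^2}{8}e^{1/4}\bar\mu^{2d-2}\le\bar\mu^{2d}.$$
By (11) and (12),
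$$\mathbb E(\operatorname{tr}R_k^{2d}\mid\mathcal F_{k-1})-\operatorname{tr}R_{k-1}^{2d}\le dh(\bar\mu^{2d}-\mu^{2d})\le dh(\gamma/2)^{2d}\le p(\gamma/2)^{2d}.$$
Dividing by $\gamma^{2d}$ proves (10). ∎

### 6.2 Proof of Theorem 3.1

It suffices to treat $k\le m$ for an arbitrary finite $m$, because the events that the conclusions hold up to time $m$ are decreasing. Pad $A_k$ with zero rows and $L_k$ with zero columns, so that all data vectors lie in $\mathbb R^m$.

**Part (i).** The coins do not depend on $b$, so $x_k=L_kb$ is linear in $b$. It also lies in $\operatorname{range}(H_k)$. Let $b=Ax$. We show by induction that $x_k=P_kx$ and $g=0$ after step $k$.

If $a_k\in\operatorname{range}(H_{k-1})$, its residual is zero, and the claim persists. Otherwise the row is heavy. Since $S_{k-1}(x-x_{k-1})=0$, we have
$$S_k(x_k-x_{k-1})=a_ka_k^\top(x-x_{k-1})=S_k(x-x_{k-1}).$$
Thus $x_k=P_kx$, which proves (i).

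Put $E_k=L_k-A_k^\dagger$. By (i), $E_k=L_k(I-A_kA_k^\dagger)$. Its columns lie in $\operatorname{range}(H_k)$. Consequently
$$L_kL_k^\top=H_k^\dagger+E_kE_k^\top,\qquad\|A_kE_k\|^2\le c\iff E_kE_k^\top\preceq cH_k^\dagger .\tag{13}$$
Parts (ii) and (iii) will therefore follow from $L_kL_k^\top\preceq(1+\delta)H_k^\dagger$.

**Two identities.** An *epoch* consists of the rows after one accepted row, up to and including the next accepted row. The first epoch starts at row 1, and the last may be incomplete. Define
$$\ell_i=L_{i-1}^\top a_i,\qquad\pi_i=a_i^\top x_{i-1}=\ell_i^\top b,\qquad\rho_i=b_i-\pi_i,\qquad\xi_i=\zeta_i/p_i-1 .$$
The vector $\ell_i$ is determined by the earlier coins, and $\xi_i=0$ for heavy rows.

Consider a complete epoch $t<i\le k$, and let $g=\sum_{t<i\le k}a_i\rho_i$. Then $S_k(x_k-x_t)=g$ and $(S_k-S_t)x_t=\sum_{t<i\le k}(1+\xi_i)a_i\pi_i$. It follows that
$$S_kx_k-S_tx_t=\sum_{t<i\le k}a_i(b_i+\xi_i\pi_i),\tag{14}$$
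$$x_k^\top S_kx_k-x_t^\top S_tx_t=\sum_{t<i\le k}(\xi_i\pi_i^2+b_i^2-\rho_i^2)+g^\top B_kg .\tag{15}$$

Let $g_0$ be the part of $g$ contributed by light rows. It lies in $\operatorname{range}(S_t)$. Only row $k$ can be heavy, in which case $S_k=S_t+a_ka_k^\top$. The formula $g^\top B_kg=\max_w(2g^\top w-w^\top S_kw)$ therefore gives
$$g^\top B_kg\le g_0^\top B_tg_0+\rho_k^2\,\mathbb I_{k\text{ heavy}}\le\Big(\sum_{\rm light}h_i\Big)\Big(\sum_{\rm light}\rho_i^2\Big)+\rho_k^2\,\mathbb I_{k\text{ heavy}} .\tag{16}$$
Here the sums run over the epoch, and the last step is the Cauchy–Schwarz inequality.

**The good event.** For a light row let $y_i=(a_i,\ell_i)\in\mathbb R^{n+m}$, and for a heavy row let $y_i=0$. Set
$$G_k=I_m+\sum_{i\le k,\ \rm light}\ell_i\ell_i^\top,\qquad N_k=2\begin{pmatrix}H_k&0\\0&G_k\end{pmatrix},$$
$$M_k=\sum_{i\le k}\xi_iy_iy_i^\top=\begin{pmatrix}S_k-H_k&Y_k\\Y_k^\top&Z_k\end{pmatrix}.$$
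Since $y_iy_i^\top\preceq2\operatorname{diag}(a_ia_i^\top,\ell_i\ell_i^\top)$ for light rows, we have $N_i\succeq N_{i-1}+y_iy_i^\top$.

Let $\gamma=\sqrt\delta/16$. Define $\mathcal G_k$ as the event that, for every $i\le k$:

- **(G1)** $-\gamma N_i\preceq M_i\preceq\gamma N_i$.
- **(G2)** The sum of $h_l$ over the light rows $l\le i$ in the epoch of $i$ is at most $\delta/8$.

Write $\Delta=2\gamma=\sqrt\delta/8\le1/8$. On $\mathcal G_k$, the three blocks of (G1) give
$$(1-\Delta)H_k\preceq S_k\preceq(1+\Delta)H_k,\qquad Z_k\preceq\Delta G_k,\qquad|x^\top Y_kb|\le\Delta\|A_kx\|\,(b^\top G_kb)^{1/2}\tag{17}$$
for all $x$ and $b$. We claim that on $\mathcal G_k$,
$$L_kL_k^\top\preceq(1+\delta/2)H_k^\dagger .\tag{18}$$

First suppose that row $k$ is accepted. Sum (15) over all epochs. Using (16), (G2), (17) and $x_k^\top S_kx_k\ge0$, we find for every $b$ that
$$\tfrac78\sum_{i\le k,\ \rm light}\rho_i^2\le\|b\|^2+b^\top Z_kb\le\|b\|^2+\tfrac18b^\top G_kb .$$
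Since $\pi_i^2\le2b_i^2+2\rho_i^2$, this yields
$$b^\top G_kb\le3\|b\|^2+2\sum_{i\le k,\ \rm light}\rho_i^2\le\tfrac{37}{7}\|b\|^2+\tfrac27b^\top G_kb .$$
Hence $G_k\preceq8I$. In words, the predictions on light rows are a uniformly bounded linear function of the data, even of data chosen after seeing the coins.

Summing (14) gives $S_kL_k=A_k^\top+Y_k$. Take $r$ with $A_k^\top r=0$, and put $x=L_kr$. By (17),
$$(1-\Delta)\|A_kx\|^2\le x^\top S_kx=x^\top Y_kr\le\sqrt8\,\Delta\|A_kx\|\,\|r\| .$$
Therefore $\|A_kE_k\|^2\le8\Delta^2/(1-\Delta)^2\le\delta/6$. By (13), $L_kL_k^\top\preceq(1+\delta/6)H_k^\dagger$.

Now suppose that row $k$ is rejected. Let $t<k$ be the last accepted row, which exists because row 1 is heavy. Then $L_k=L_t$, and $a_ia_i^\top\preceq h_iS_t$ for $t<i\le k$. By (G2) and (17),
$$H_t\preceq H_k\preceq H_t+\tfrac\delta8S_t\preceq(1+\delta/6)H_t .$$
Thus $L_kL_k^\top\preceq(1+\delta/6)^2H_k^\dagger$, which proves (18).

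**Probability of the good event.** Suppose $\mathcal G_{k-1}$ holds and row $k$ is light. By (17) and (18),
$$a_ka_k^\top\preceq h_kS_{k-1}\preceq\tfrac98h_kH_{k-1},\qquad\|\ell_k\|^2\le\tfrac32a_k^\top H_{k-1}^\dagger a_k\le2h_k .$$
Since $G_{k-1}\succeq I$ and $h_k=p_k/K_k$, we obtain
$$y_ky_k^\top\preceq2h_kN_{k-1}=\frac{\gamma^2p_k}{16\,d(j_k)}N_{k-1}.$$
Lemma 6.1 therefore applies to the vectors $y_k\mathbb I_{\mathcal G_{k-1}}$, with $d_k=d(j_k)$. Their martingale equals $M_k$ up to and including the first failure of the good event. At most one light row is accepted for each value of $j_k$. So the probability that (G1) is violated at the first failure is at most
$$\sum_{j\ge0}4^{-d(j)}\le\eta^2\sum_{j\ge0}(j+2)^{-2}\le\eta/4 .$$

For (G2), fix $j$. The running product of $(1-\zeta_i)e^{p_i}$ over light rows with $j_i=j$ is a nonnegative supermartingale starting at one. By the maximal inequality, the rejected rows among them satisfy $\sum p_i\le2d(j)$, except with probability $e^{-2d(j)}\le4^{-d(j)}$.

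Including the possible accepted row gives $\sum p_i\le3d(j)$, and hence $\sum h_i\le3\delta/2^{13}<\delta/8$. All rows of an epoch share one value of $j_i$. Summing over $j$, condition (G2) fails with probability at most $\eta/4$.

Thus $\mathbb P(\mathcal G_m)\ge1-\eta/2$. On this event, (13) and (18) prove (ii) and (iii).

**Part (iv).** In this paragraph, sums run over the rows $i\le k$ that do not increase the rank. We have $K_1\le K_i$, and $e^\lambda-1\le2\lambda$ on $[0,1]$. Hence
$$\exp\Big(K_1\sum\frac{\zeta_i-2p_i}{K_i}\Big)$$
is a supermartingale. Except with probability $e^{-K_1}\le\eta/4$, it follows that $\sum\zeta_i/K_i\le1+2\sum p_i/K_i$ for all $k$.

Put $\lambda_i=a_i^\top H_{i-1}^\dagger a_i$, so that $a_i^\top H_i^\dagger a_i=\lambda_i/(1+\lambda_i)$. On $\mathcal G_m$,
$$p_i/K_i\le\min\{1,h_i\}\le\tfrac87\min\{1,\lambda_i\}\le3a_i^\top H_i^\dagger a_i .$$
Hence $\sum\zeta_i/K_i\le6\Lambda_k$. Let $V=\sum\zeta_i$. Since $j_i\le V$,
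$$V\le6\cdot2^{13}\,\delta^{-1}\Lambda_k\Big\lceil\log_2\frac{V+2}{\eta}\Big\rceil .$$
This implies $V\le U_k$ for a suitable absolute constant $C$. The total failure probability is less than $\eta$. ∎

### 6.3 Proof of Theorem 3.2

Run Algorithm 1 with the uniforms $u_k$. Alongside it, maintain the probes and evaluate the tests (5), without acting on them. Conditionally on all the uniforms, (3) and (4) show that the probes $v_1,\dots,v_q$ used at step $k$ are independent with distribution $\mathcal N(0,B_{k-1})$.

A row that increases the rank has $a_k^\top v_0\ne0$ almost surely, so it survives both tests. For every other row, $a_k^\top v_0=0$, and the sum in (5) has the distribution of $h_k\chi_s^2$.

If such a row is accepted by Algorithm 1, then $u_k\le K_kh_k$. The Chernoff bound $\mathbb P(\chi_s^2\le st)\le(et)^{s/2}$ shows that each test rejects it with conditional probability at most $\beta$. The probability of any incorrect rejection is therefore at most $2m\beta=\eta$.

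Let $\mathcal E$ be the event that there is no incorrect rejection and that the event of Theorem 3.1 occurs. It does not depend on $b$, and $\mathbb P(\mathcal E)\ge1-2\eta\ge1/2$. On $\mathcal E$ the two implementations agree.

The gradient accumulation and the first test cost $O(q_1\mathrm{nnz}(a_k))$, and $q_1=O(\nu)$. The variable $u_k$ is independent of the current probes. Given the earlier coins, a light row therefore survives the test with $s$ probes with probability at most
$$e\beta^{-2/s}K_kh_k=e\beta^{-2/s}p_k .$$
This is at most $enp_k$ for $s=q_1$ and at most $2ep_k$ for $s=q$. These two bounds hold trivially for heavy rows.

The second test costs $O(qn)$. Computing $p_k$ and performing an update costs $O(n^2+qn)$. So the remaining expected cost of step $k$, given the earlier coins, is $O(p_kqn^2)$.

Let $V_k$ be the total number of acceptances up to time $k$. On $\mathcal E$ we have $V_k\le\bar U$ throughout, and
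$$\mathbb E\sum_kp_k\,\mathbb I_{V_{k-1}\le\bar U}=\mathbb E\sum_k\zeta_k\,\mathbb I_{V_{k-1}\le\bar U}\le\bar U+1 .$$
Summing the costs and dividing by $\mathbb P(\mathcal E)$ proves the operation count. Only $B_k$, $P_k$ and $O(q)$ vectors are stored. ∎

### 6.4 Proof of Theorem 4.1

**Part (i).** Fix a horizon $m$. Given the coins, the filter is linear, so its error covariance depends only on second moments. We may therefore assume
$$\theta_0=C_0^{1/2}\phi_0,\qquad w_k=Q_k^{1/2}\phi_k,$$
where $\phi=(\phi_0,\dots,\phi_m)$ and $\epsilon$ are independent standard Gaussian vectors. Let $D_k$ extract block $k$ of $\phi$. Then $\theta_k=T_k\phi$, where
$$T_0=C_0^{1/2}D_0,\qquad T_k=F_kT_{k-1}+Q_k^{1/2}D_k .$$

Apply Algorithm 1 to the unknown $\phi$. First feed it the rows of the identity, with data zero. Then feed it the rows $a_k^\top T_k$, with data $b_k$. We mark its quantities with bars and index them by the number of actual observations.

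The identity rows all increase the rank. They leave $\bar S_0=I$ and $\bar x_0=0$, and they affect neither the counter $j$ nor the leverage sum. The full data vector is $\bar A\phi+\bar\epsilon$, where $\bar\epsilon=(-\phi,\epsilon)$ has identity covariance.

By Theorem 3.1(i), $\bar x_k-\phi=\bar L_k\bar\epsilon$. On the event of that theorem, (13) shows that this error has covariance at most $(1+\delta)\bar H_k^{-1}$. The matrix $\bar H_k^{-1}$ is the posterior covariance of $\phi$, so
$$C_k=T_k\bar H_k^{-1}T_k^\top .$$
In particular, observation $k$ has online leverage score $a_k^\top C_ka_k$. Both claims in (i) thus hold for the estimator $T_k\bar x_k$.

It remains to identify this estimator with (8)–(9). We verify inductively that
$$x_k=T_k\bar x_k,\qquad B_k=T_k\bar S_k^{-1}T_k^\top,\qquad s_k=T_k\bar S_k^{-1}\bar g_k,$$
where $\bar g_k$ is the accumulator after step $k$. Earlier observations do not involve block $k$. Therefore
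$$D_k\bar x_{k-1}=D_k\bar g_{k-1}=0,\qquad\bar S_{k-1}^{-1}D_k^\top=D_k^\top,\qquad T_{k-1}D_k^\top=0 .$$
Substituting the recursion for $T_k$ gives (8) and the stated value of $h_k$. On acceptance, the Sherman–Morrison formula gives $T_k\bar S_k^{-1}=(I-za_k^\top)T_k\bar S_{k-1}^{-1}$, which yields (9).

If $T_k^\top a_k=0$, then $B_k^-a_k=0$ and $p_k=0$, so both descriptions ignore the observation. Finally, the filter does not depend on $m$, and we may let $m\to\infty$.

**Part (ii).** Let $t$ be the most recent acceptance or exceptional step, or let $t=0$ if there is none. Until the next such step, $x_k^-=x_t$. With $\rho_i=b_i-a_i^\top x_t$, we have
$$B_k^-=B_t+(k-t)Q,\qquad s_k^-=s_t+B_t\sum_{t<i\le k}a_i\rho_i+Q\sum_{t<i\le k}(i-t)a_i\rho_i .$$
Maintaining the two sums costs $O(\mathrm{nnz}(a_i))$ per row. The matrix $B_k^-$ and the vector $s_k^-$ are formed only when needed, at cost $O(n^2)$.

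For screening, keep independent probes $v_l\sim\mathcal N(0,B_t)$ and $v_l'\sim\mathcal N(0,Q)$. In (5), omit the condition on $v_0$ and use
$$v_l+\sqrt{k-t}\,v_l'\sim\mathcal N(0,B_k^-).$$
Its inner product with $a_k$ takes two sparse inner products. On acceptance, apply (4) to this vector and redraw $v_l'$. After one initial factorization of $Q$, this costs $O(qn^2)$ for all probes.

At the start and at each exceptional step, evaluate the recursion directly and redraw all probes, at cost $O(n^3+qn^2)$. The argument of Section 6.3 now applies to the remaining steps. ∎

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. G. Burgers, P. J. van Leeuwen and G. Evensen. Analysis scheme in the ensemble Kalman filter. *Monthly Weather Review* 126, 1998.
3. D. Calandriello, A. Lazaric and M. Valko. Second-order kernel online convex optimization with adaptive sketching. *ICML*, 2017. arXiv:1706.04892.
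4. G.-Y. Chen, D.-Y. Xie and X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856, 2025.
5. J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Stochastic Newton and quasi-Newton methods for large linear least-squares problems. arXiv:1702.07367, 2017.
6. J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Sampled limited memory methods for massive linear inverse problems. arXiv:1912.07962, 2019.
7. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
8. M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.
9. R. Frostig, R. Ge, S. M. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
10. A. Godichon-Baggioni, B. Portier and G. Sallé. Complexity reduction in online stochastic Newton methods with potential $O(Nd)$ total cost. arXiv:2602.05460, 2026.
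11. G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
12. B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control* 46, 2001.
13. L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
14. S. Jiang, B. Peng and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023. arXiv:2201.00228.
15. R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.
16. M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research* 17, 2016.
17. B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 1992.
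18. D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing* 40, 2011.
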